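# Hypothesis Complexity and the Price of Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much accuracy a learning algorithm must give up in order to be uniformly stable, for every class of bounded real-valued functions. Let $\mathfrak R_m$ be the worst-case Rademacher complexity of the class on $m$ points. For every Lipschitz loss and every $m\le n$, we construct an algorithm that uses $n$ examples and has excess risk $\tilde O(\mathfrak R_m)$. Its output moves by $\tilde O(m\mathfrak R_m/n)$ in the supremum norm when one example is replaced. For the absolute loss, a matching lower bound holds for every class. The algorithm is improper, and this cannot be avoided. We construct a convex class with uniform convergence at rate $n^{-1/2}$ on which every proper algorithm has excess risk or stability of order at least $n^{-1/3}$. We apply the bounds to targeted data poisoning and to private prediction.

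## 1 Introduction

A learning algorithm is uniformly stable if no single training example has much influence on its loss at any test point. Stability arguments go back at least to Devroye & Wagner (1979), and many algorithms are now known to be stable. Bousquet & Elisseeff (2002) treated regularized risk minimization in Hilbert spaces; Hardt et al. (2016) treated stochastic gradient descent; and Liu et al. (2017) introduced argument stability, which controls the movement of the hypothesis itself. Uniform stability yields sharp high-probability generalization bounds (Feldman & Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026). It is also a goal in its own right, since it protects individual predictions against changes in the data.

Much less is known about which learning problems admit an algorithm that is both stable and accurate. Shalev-Shwartz et al. (2010) showed that every learnable problem has a stable learner. Their method is subsampling: an algorithm that looks at $m$ random examples out of $n$ has stability $O(m/n)$. Bagging can do better when the influence is averaged over the training examples (Soloff et al., 2024), but that guarantee does not cover the worst example.

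Subsampling is known to be wasteful in two basic cases. On a Hilbert ball, regularization achieves excess risk $\varepsilon$ and stability $\alpha\le\varepsilon$ with $O(1/(\varepsilon\alpha))$ examples, whereas subsampling uses order $1/(\varepsilon^2\alpha)$. For binary classes of VC dimension $d$, Dagan & Feldman (2020) obtained the same saving, with a nearly tight bound of $\tilde O(d/(\varepsilon\alpha))$.

Neither argument covers general real-valued classes. The first needs a bounded strongly convex penalty, which does not exist even for monotone functions on the line. The second, transcribed directly, replaces $d$ by the fat-shattering dimension at scale $\varepsilon$, and can then be worse than subsampling. To our knowledge, the price of uniform stability for general classes has remained open.

In this paper we show that this price is determined by the Rademacher complexity $\mathfrak R_m$. With $n$ examples, the best pairs of stability and excess risk lie on the curve
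$$
(\alpha,\varepsilon)=\Big(\frac mn\,\mathfrak R_m,\ \mathfrak R_m\Big),\qquad 1\le m\le n,
$$
up to a factor $O(\log^2 (2m))$. Thus the saving found in the two special cases is available for every class.

In contrast to those cases, the saving may be out of reach of *proper* algorithms, whose output belongs to the class. There are convex classes on which no proper algorithm improves on subsampling by more than a constant factor. The table gives the sample size needed for excess risk $\varepsilon$ and stability $\alpha\le\varepsilon$ under the absolute loss, when $\mathfrak R_m$ is of order $m^{-1/p}$ with $p\ge2$.

| Algorithms | Sample size |
|---|---|
| Subsampling (known) | $O(\varepsilon^{-p}/\alpha)$ |
| Best algorithm, for every such class (Theorems 1 and 2) | $\tilde\Theta(\varepsilon^{1-p}/\alpha)$ |
| Best proper algorithm, for the worst such class (Theorem 3) | $\Theta(\varepsilon^{-p}/\alpha)$ |

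Our algorithm confines its output to a nested sequence of balls in the supremum norm. Each step builds a cover from a small subsample and selects from it with the exponential mechanism (McSherry & Talwar, 2007). This step is that of Dagan & Feldman (2020); see also Beimel et al. (2013) and Alon et al. (2019). Exponential weights have been run at several scales in online learning (Cesa-Bianchi & Lugosi, 1999; Cesa-Bianchi et al., 2017), using covers that are valid on the whole domain. Such covers need not exist here. Instead, we force the balls to be nested, and we score each ball in a way that does not depend on the later covers.

The lower bound for proper algorithms borrows two ideas from coarse geometry. These are the covering graphs of Arzhantseva et al. (2012) and the obstruction to local averaging in graphs of large girth (Willett, 2011).

Section 2 gives the definitions and two preliminary lemmas. Section 3 contains the main results. Section 4 applies them to poisoning and privacy, and Section 5 lists the questions that remain.

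## 2 Uniform Stability and Complexity Measures

Let $S=((X_1,Y_1),\dots,(X_n,Y_n))$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\mathcal Y$. We take $\mathcal X$ and $\mathcal Y$ to be countable, only to avoid questions of measurability. The hypothesis class $H$ is a set of functions from $\mathcal X$ to $[-1,1]$. To fix the scale, we assume that some two members of $H$ differ by at least $1$ at some point.

The loss $\ell:[-1,1]\times\mathcal Y\to[0,2]$ is $1$-Lipschitz in its first argument. We write
$$
R(h)=\mathbb E\,\ell(h(X),Y),\qquad R_S(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i).
$$
A learning algorithm maps $S$ to a possibly random function $h_S:\mathcal X\to[-1,1]$. It is *proper* if $h_S\in H$ always. Its *excess risk* is
$$
\sup_P\Big(\mathbb E R(h_S)-\inf_{h\in H}R(h)\Big).
$$
Two samples are *neighbors* if they differ in at most one position. The letter $C$ denotes universal constants, and $\log$ is the natural logarithm.

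**Definition 1** (Uniform Stability). An algorithm is $\alpha$-uniformly stable if, for all neighbors $S,S'$ and all $(x,y)$,
$$
\big|\mathbb E\,\ell(h_S(x),y)-\mathbb E\,\ell(h_{S'}(x),y)\big|\le\alpha ,
$$
where the expectations are over the randomness of the algorithm.

The next notion is that of Liu et al. (2017), stated for the supremum norm and for randomized algorithms.

**Definition 2** (Argument Stability). An algorithm is $\alpha$-argument stable if, for all neighbors $S,S'$, its two runs can be coupled so that $\mathbb E\|h_S-h_{S'}\|_\infty\le\alpha$.

Since the loss is Lipschitz, argument stability implies uniform stability. Our upper bound provides the stronger property, and our lower bounds assume only the weaker one.

The lower bounds use the *absolute loss* with $\mathcal Y=\{-1,1\}$, that is, $\ell(a,y)=|a-y|=1-ya$. Suppose that two jointly distributed samples $S,S'$ differ in $t$ positions on average. For this loss, replacing one example at a time shows that an $\alpha$-uniformly stable algorithm satisfies
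$$
|\mathbb E h_S(x)-\mathbb E h_{S'}(x)|\le\alpha t\qquad\text{for all }x. \tag{1}
$$

We use three measures of complexity.

- With independent uniform signs $\sigma_i$, the worst-case Rademacher complexity is
$$
\mathfrak R_m=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in H}\frac1m\sum_{i=1}^m\sigma_ih(x_i).
$$
- A set $G\subseteq H$ is a *$\gamma$-cover on $T\in\mathcal X^k$* if every $h\in H$ is within $\gamma$ of some $g\in G$ at all points of $T$. Let $N(\gamma,k)$ be the maximum over $T\in\mathcal X^k$ of the size of a smallest such cover.
- The fat-shattering dimension $\mathrm{fat}(\gamma)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $s_1,\dots,s_d$ with the following property: for every sign vector $\sigma$, some $h\in H$ has $\sigma_i(h(x_i)-s_i)\ge\gamma$ for all $i$.

We rely on two known results.

**Proposition 1** (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). *Every $\alpha$-uniformly stable algorithm satisfies $\mathbb E[R(h_S)-R_S(h_S)]\le\alpha$.*

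**Proposition 2** (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). *For $0<\gamma\le1$ and $k\ge1$,*
$$
\log_2\big(4N(\gamma,k)\big)\le C\big(1+\mathrm{fat}(\gamma/4)\big)\log^2(2k/\gamma).
$$

The facts in the next lemma are standard; for the last one, see Srebro et al. (2010).

**Lemma 1.** *The sequence $m\mathfrak R_m$ is nondecreasing, and $\mathfrak R_m\ge1/(3\sqrt m)$. If $\gamma>\mathfrak R_m$, then $\mathrm{fat}(\gamma)\le4m\mathfrak R_m^2/\gamma^2$.*

*Proof.* The first claim follows from Jensen's inequality applied to the last sign. For the other two, recall that $\mathbb E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$. Repeating $m$ times a point at which two hypotheses differ by at least $1$ gives $m\mathfrak R_m\ge\frac12\sqrt{m/2}$, which proves the second claim.

Let $d=\mathrm{fat}(\gamma)\ge1$. If $d\ge m$, then $\mathfrak R_m\ge\gamma$, so we must have $d<m$. Repeat each shattered point $q=\lfloor m/d\rfloor\ge m/(2d)$ times. Subtracting the levels does not change the Rademacher average. Hence $m\mathfrak R_m\ge\gamma d\sqrt{q/2}\ge\gamma\sqrt{dm}/2$. ∎

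A cover built on a random sample remains accurate on most of the domain. The proof is the usual double sampling argument.

**Lemma 2.** *Fix $h\in H$ and a distribution $Q$ on $\mathcal X$. Let $T\sim Q^k$, and let $g_T\in H$ be chosen as a function of $T$ so that $|g_T-h|\le\gamma$ on $T$. Then*
$$
\mathbb E\,Q\big(|g_T-h|>3\gamma\big)\le\frac{\log_2(4N(\gamma,2k))}{k}.
$$

*Proof.* Let $T'$ be an independent copy of $T$, and let $M$ count the entries of $T'$ at which $|g_T-h|>3\gamma$. The left-hand side equals $\mathbb EM/k$.

Generate $(T,T')$ by drawing $k$ pairs of points and tossing a fair coin for each pair to decide which member goes to $T$. Condition on the pairs, and fix a $\gamma$-cover $G$ on these $2k$ points with $|G|\le N=N(\gamma,2k)$. For $u\in G$, put $A_u=\{x:|u(x)-h(x)|>2\gamma\}$.

If $u$ covers $g_T$, then $A_u$ contains no entry of $T$ and at least $M$ entries of $T'$. For fixed $u$, the probability that $A_u$ contains no entry of $T$ and at least $t$ entries of $T'$ is at most $2^{-t}$. Therefore
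$$
\mathbb EM\le\sum_{t\ge1}\min\{1,N2^{-t}\}\le\log_2N+2. \qquad ∎
$$

## 3 The Trade-off between Stability and Risk

The baseline is empirical risk minimization on $m$ examples chosen at random from the $n$. This algorithm is proper and $(2m/n)$-argument stable. By symmetrization and contraction, its excess risk is at most $2\mathfrak R_m$. We first determine how far arbitrary algorithms can improve on it, and then turn to proper ones.

### 3.1 Arbitrary Algorithms

The lower bound is an Assouad-type argument. Dagan & Feldman (2020) give a bound of this kind for binary classes.

**Theorem 1.** *For the absolute loss and every $m\ge1$, every $\alpha$-uniformly stable algorithm has excess risk at least*
$$
\mathfrak R_m-\frac{\alpha n}{2m}.
$$
*In particular, if $\alpha\le m\mathfrak R_m/n$, then the excess risk is at least $\mathfrak R_m/2$.*

*Proof.* Fix $x_1,\dots,x_m$ and draw uniform signs $\sigma$. Let $P_\sigma$ be the law of $(x_I,\sigma_I)$, where $I$ is uniform on $\{1,\dots,m\}$. Under $P_\sigma$ we have $R(h)=1-\frac1m\sum_i\sigma_ih(x_i)$.

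Put $u_\sigma=\mathbb Eh_S$ for $S\sim P_\sigma^n$. If the sampled indices are kept fixed, flipping $\sigma_i$ changes $n/m$ examples on average. By (1), this changes $u_\sigma(x_i)$ by at most $\alpha n/m$, and so $\mathbb E_\sigma[\sigma_iu_\sigma(x_i)]\le\alpha n/(2m)$. The excess risk averaged over $\sigma$ is therefore at least
$$
\mathbb E\sup_{h\in H}\frac1m\sum_{i=1}^m\sigma_ih(x_i)-\frac{\alpha n}{2m}.
$$
Taking the supremum over the points completes the proof. ∎

Our main positive result shows that this bound is nearly attained for every class.

**Theorem 2.** *For every class $H$, every $1$-Lipschitz loss and all $1\le m\le n$, there is an $\alpha$-argument stable algorithm with excess risk at most $\varepsilon$, where*
$$
\alpha=C\,\frac mn\,\mathfrak R_m\log^2(2m),\qquad \varepsilon=C\,\mathfrak R_m\log^2(2m).
$$
*On every sample, it also satisfies $\mathbb ER_S(h_S)\le\inf_{h\in H}R_S(h)+\varepsilon$. If the loss is convex in its first argument, the algorithm can be taken to be deterministic.*

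With $m=n$, both the stability and the excess risk match the rate of uniform convergence up to the logarithmic factor.

To describe the algorithm, let $c:\mathcal X\to\mathbb R$ and $r>0$. Denote by $\Pi_{c,r}h$ the function whose value at $x$ is the point of $[c(x)-r,c(x)+r]$ nearest to $h(x)$. Put $r_j=2^{-j}$, and define the *score* of the ball with center $c$ and radius $r_j$ by
$$
V_j(c)=\inf_{h\in H}R_S\big(\Pi_{c,r_j}h\big).
$$
The infimum is over the whole class, so the score involves no cover. For every $j$ and every tuple $T$, fix in advance a smallest $(r_j/3)$-cover $G_j(T)$ on $T$.

**Algorithm.** The parameters are integers $J\ge0$ and $k_1,\dots,k_J\ge1$. Start from $c_0=0$. For $j=1,\dots,J$:

1. Draw $k_j$ indices independently and uniformly from $\{1,\dots,n\}$. Let $T_j$ be the tuple of the corresponding inputs.
2. Draw $g\in G_j(T_j)$ with probability proportional to
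$$
\exp\Big(-\frac{k_j}{r_j}\,V_j\big(\Pi_{c_{j-1},r_j}\,g\big)\Big).
$$
3. Set $c_j=\Pi_{c_{j-1},r_j}\,g$.

Output $h_S=c_J$.

The analysis needs two lemmas. The first says that halving a ball does not affect a hypothesis at the points where the cover element is accurate.

**Lemma 3.** *Let $c'=\Pi_{c,r}\,g$. At every point, $[c'-r,c'+r]\subseteq[c-2r,c+2r]$, and every function $h$ satisfies*
$$
\big|\Pi_{c',r}h-\Pi_{c,2r}h\big|\le2r\,\mathbf 1\{|g-h|>r\}.
$$

*Proof.* Work at one point and translate so that $c=0$. The inclusion holds because $|c'|\le r$. Let $z=\Pi_{0,2r}h$. By the inclusion, $\Pi_{c',r}h=\Pi_{c',r}z$. This is within $2r$ of $z$, since $|z-c'|\le3r$.

Now suppose that $|g-h|\le r$. It suffices to show that $|z-c'|\le r$. If $c'=r$, then $z\le 2r=c'+r$. Otherwise $g\le c'$, so $h\le c'+r$, and $z\le\max\{h,-2r\}\le c'+r$. The inequality $z\ge c'-r$ is symmetric. ∎

In particular, the balls with centers $c_j$ and radii $r_j$ are nested, and the output takes values in $[-1,1]$.

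**Lemma 4.** *Let $D_j=\log_2(4N(r_j/3,2k_j))$. On every sample, the algorithm satisfies*
$$
\mathbb ER_S(h_S)\le\inf_{h\in H}R_S(h)+r_J+3\sum_{j=1}^J\frac{r_jD_j}{k_j}. \tag{2}
$$
*It is $\alpha$-argument stable with*
$$
\alpha=\frac{36}{n}\sum_{j=1}^Jr_jk_j. \tag{3}
$$

*Proof.* We begin with (2). Fix $S$, and let $Q$ be the empirical distribution of its inputs. Condition on the first $j-1$ rounds and write $c=c_{j-1}$. Given $\zeta>0$, choose $h\in H$ with
$$
R_S(\Pi_{c,r_{j-1}}h)\le V_{j-1}(c)+\zeta .
$$
This choice does not depend on $T_j$, which has law $Q^{k_j}$. Let $g\in G_j(T_j)$ cover $h$ on $T_j$. By Lemma 3 and the Lipschitz property,
$$
V_j(\Pi_{c,r_j}g)\le V_{j-1}(c)+\zeta+2r_j\,Q\big(|g-h|>r_j\big).
$$
By Lemma 2 with $\gamma=r_j/3$, the last term has expectation at most $2r_jD_j/k_j$.

If an element of a finite set $G$ is drawn with probability proportional to $e^{-\beta V}$, then $\mathbb EV\le\min V+(\log|G|)/\beta$. Step 2 therefore adds at most $r_jD_j/k_j$. Letting $\zeta\to0$ gives
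$$
\mathbb EV_j(c_j)\le\mathbb EV_{j-1}(c_{j-1})+\frac{3r_jD_j}{k_j}.
$$
We have $V_0(c_0)=\inf_{h\in H}R_S(h)$ and $R_S(c_J)\le V_J(c_J)+r_J$. Summing over $j$ proves (2).

For (3), let $S$ and $S'$ differ at position $i$, where they contain $(x,y)$ and $(x',y')$. Use the same random indices in both runs. Suppose that the runs agree through round $j-1$, with common center $c$. Except with probability at most $k_j/n$, index $i$ is not drawn in round $j$, and then both runs use the same cover.

Every function $f$ satisfies
$$
R_S(f)-R_{S'}(f)=\frac{\ell(f(x),y)-\ell(f(x'),y')}{n}.
$$
Let $a$ be the value of this expression at $f=c$. If $\|f-c\|_\infty\le2r_j$, the expression is within $4r_j/n$ of $a$. By Lemma 3, this applies to every function that appears in the scores of round $j$. Writing $V'_j$ for the score on $S'$ and taking infima, we obtain
$$
\big|V_j(\Pi_{c,r_j}g)-V'_j(\Pi_{c,r_j}g)-a\big|\le\frac{4r_j}{n}\qquad\text{for all }g .
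$$
The constant $a$ cancels when the weights in step 2 are normalized. The two selection probabilities of each $g$ are thus within a factor $e^{8k_j/n}$ of each other. Hence the selections can be coupled to differ with probability at most $1-e^{-8k_j/n}\le8k_j/n$.

It follows that the runs first disagree in round $j$ with probability at most $9k_j/n$. In that case both outputs lie in the ball with center $c_{j-1}$ and radius $2r_j$, so they differ by at most $4r_j$ everywhere. Summing over $j$ proves (3). ∎

It remains to choose the parameters.

*Proof of Theorem 2.* Write $\rho=\mathfrak R_m$ and $\lambda=\log(2m)$. Let $J$ be the largest $j\ge1$ with $r_j>12\rho$, and let $J=0$ if there is none. Then $r_J\le24\rho$. For $1\le j\le J$, set
$$
k_j=\lceil m\rho\lambda/r_j\rceil .
$$

Suppose that $J\ge1$. Since $\rho\ge1/(3\sqrt m)$, we have $r_j>4/\sqrt m$ for all $j\le J$. Consequently $m>64$, $J\le\lambda$, and
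$$
k_j\le2m\rho\lambda/r_j\le m\lambda .
$$
By Lemma 1, $1+\mathrm{fat}(r_j/12)\le Cm\rho^2/r_j^2$. Proposition 2 then gives $D_j\le Cm\rho^2\lambda^2/r_j^2$. Therefore
$$
\frac{r_jD_j}{k_j}\le C\rho\lambda,\qquad r_jk_j\le2m\rho\lambda .
$$

For any $J\ge0$, Lemma 4 now bounds the empirical suboptimality by $C\rho\lambda^2$ and the stability by $72m\rho\lambda^2/n$. Since $m\le n$ and $\mathbb E\inf_hR_S(h)\le\inf_hR(h)$, Proposition 1 gives the bound on the excess risk.

If the loss is convex, output the pointwise mean of $h_S$ over the randomness of the algorithm. By Jensen's inequality, all three guarantees are preserved. ∎

### 3.2 Proper Algorithms

The projections in step 3 can take the output outside the convex hull of $H$. The next theorem shows that leaving the convex hull is necessary.

**Theorem 3.** *For every $p\ge2$, there is a closed, convex, symmetric class $H$ with $\mathfrak R_m\le Cm^{-1/p}$ for all $m$ that has the following property under the absolute loss. For every $n$ and $0<\varepsilon\le1/600$, every proper $\alpha$-uniformly stable algorithm with excess risk at most $\varepsilon$ satisfies*
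$$
\alpha n\ge\tfrac18\,(600\,\varepsilon)^{-p}.
$$

Subsampling attains this bound up to a factor depending only on $p$. For $p=2$, the smallest value of $\max\{\alpha,\varepsilon\}$ among proper algorithms is therefore of order $n^{-1/3}$, while Theorem 2 gives $\tilde O(n^{-1/2})$. The lower bound applies to penalized risk minimization over $H$ with any penalty, to projected gradient methods, to Gibbs algorithms on $H$, and to bagged versions of all of these. The loss is affine in the hypothesis, so the example is also a stochastic linear optimization problem with uniform convergence at rate $n^{-1/2}$.

In the construction, distributions and hypotheses are both indexed by the vertices of a graph. A small-valued part of each hypothesis forces an accurate learner to choose vertices near the true one. A large-valued part orients all nearby edges away from the chosen vertex. On a finite graph, these orientations cannot be nearly consistent across all edges.

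We first build the graph. Recall that the girth of a graph is the length of its shortest cycle.

**Lemma 5.** *For every $d\ge1$, there are a finite $4$-regular graph $\Gamma_d$ of girth greater than $10d$ and a labeling of its vertices by $d$-tuples $\kappa(s)=(\kappa_1(s),\dots,\kappa_d(s))$ such that:*

*(a) the labels of adjacent vertices differ in exactly one coordinate;*

*(b) if $\kappa(s)$ and $\kappa(t)$ differ in at most $d/100$ coordinates, then $\mathrm{dist}(s,t)\le d$.*

*Proof.* Take a finite $4$-regular graph $\Lambda$ of girth greater than $10d$; such graphs exist by Erdős & Sachs (1963). Color its edges independently and uniformly with $d$ colors. A given path with $d$ edges receives at most $d/100$ colors with probability at most $2^d100^{-d}=50^{-d}$. It shares an edge with at most $d^23^{d-1}\le12^d$ such paths, itself included.

The Lovász local lemma states that finitely many events of probability at most $q$, each mutually independent of all but $D$ of the others, can be avoided simultaneously if $eq(D+1)\le1$ (Alon & Spencer, 2016). Since $e(12/50)^d<1$, there is a coloring in which every path with $d$ edges has more than $d/100$ colors. Fix such a coloring.

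Fix also a vertex $o$ of $\Lambda$. For a set $s$ of edges of $\Lambda$, let $\partial s$ be the set of vertices of odd degree in $s$. The vertices of $\Gamma_d$ are the sets $s$ for which
$$
\partial s=\{o\}\,\triangle\,\{\pi(s)\}
$$
for some vertex $\pi(s)$ of $\Lambda$, which is then unique. Join $s$ to $s\triangle\{b\}$ for each of the four edges $b$ at $\pi(s)$. Then $\pi(s\triangle\{b\})$ is the other endpoint of $b$. So adjacency is symmetric, and $\pi$ maps the neighbors of $s$ bijectively onto those of $\pi(s)$. A cycle of $\Gamma_d$ is thus mapped to a closed non-backtracking walk in $\Lambda$, which proves the bound on the girth.

Let $\kappa_i(s)$ be the set of edges of color $i$ in $s$. Property (a) is immediate. Under the assumption of (b), the edge set $s\triangle t$ uses at most $d/100$ colors. It contains no path with $d$ edges, and hence no cycle. It is therefore a forest whose set of odd-degree vertices is $\{\pi(s)\}\triangle\{\pi(t)\}$. Such a forest either has no edges or is a single path from $\pi(s)$ to $\pi(t)$. Toggling the edges of this path in order leads from $s$ to $t$ in fewer than $d$ steps. ∎

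An *arc* is an ordered pair $(s,t)$ of adjacent vertices. Let $\mathcal X_d$ consist of the arcs of $\Gamma_d$ and of all pairs $(i,\kappa_i(s))$. Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_d$. For a vertex $v$ of $\Gamma_d$, define
$$
g_v(s,t)=\mathbf 1\big\{\mathrm{dist}(v,s)\le d\ \text{ and }\ \mathrm{dist}(v,t)>\mathrm{dist}(v,s)\big\}
$$
on the arcs of $\Gamma_d$, and
$$
q_v\big(i,\kappa_i(v)\big)=d^{-1/p},\qquad i=1,\dots,d .
$$
Both functions vanish at all other points of $\mathcal X$. Put $f_v=g_v+q_v$. Let $H$ be the closure, under pointwise convergence, of the convex hull of all the functions $\pm f_v$, over all $d$ and $v$.

**Lemma 6.** *This class satisfies $\mathfrak R_m\le Cm^{-1/p}$.*

*Proof.* Taking the closed convex hull does not change $\mathfrak R_m$. It therefore suffices to treat the classes $\{\pm q_v\}$ and $\{\pm g_v\}$ separately.

For the first class, let $\xi(x)=\sum_{i:x_i=x}\sigma_i$, and let $p'$ be the conjugate exponent of $p$. The vector $\xi$ has at most $m$ nonzero entries, and $\sum_x|q_v(x)|^p=1$. By Hölder's inequality,
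$$
\mathbb E\sup_v\Big|\sum_{i=1}^m\sigma_iq_v(x_i)\Big|\le\mathbb E\|\xi\|_{p'}\le m^{1/p'-1/2}\,\mathbb E\|\xi\|_2\le m^{1-1/p}.
$$

For the second class, we show that $\{g_v\}$ has VC dimension at most $16$. The standard chaining bound for VC classes (Dudley, 1978) then gives $\mathbb E\sup_v|\sum_i\sigma_ig_v(x_i)|\le C\sqrt m$, which completes the proof.

Suppose that $k\ge1$ points are shattered. Some $g_{v_0}$ equals $1$ on all of them. They are therefore arcs $(s_i,t_i)$ of a single graph $\Gamma_d$, with $\mathrm{dist}(v_0,s_i)\le d$. Every $v$ that gives a nonzero pattern lies within distance $2d$ of $v_0$. By the girth bound, the ball of radius $3d+1$ around $v_0$ induces a tree. This tree contains all paths of length at most $d+1$ that start at such a $v$. All nonzero patterns may thus be computed in the tree.

In the tree, the conditions $\mathrm{dist}(v,t_i)>\mathrm{dist}(v,s_i)$ depend only on the component that contains $v$ after the $k$ edges are deleted. They produce at most $k+1$ patterns.

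Next, balls in a tree shatter no four vertices. Let $w$ be the median of three of the four. It lies on all three paths between them, and on the path from the fourth vertex to one of them. We may thus name the vertices $w_1,\dots,w_4$ so that $w$ lies on the path from $w_1$ to $w_2$ and on the path from $w_3$ to $w_4$, with $w_1$ nearest to $w$ among the four. For any $v$, the vertex $w$ lies on the path from $v$ to $w_3$ or on the path from $v$ to $w_4$. Hence
$$
\mathrm{dist}(v,w_1)\le\mathrm{dist}(v,w)+\mathrm{dist}(w,w_1)\le\max\{\mathrm{dist}(v,w_3),\mathrm{dist}(v,w_4)\}.
$$
So every ball that contains $w_3$ and $w_4$ also contains $w_1$.

By Sauer's lemma, the conditions $\mathrm{dist}(v,s_i)\le d$ produce at most $(k+1)^3$ patterns. Altogether $2^k\le1+(k+1)^4$, which fails for $k=17$. ∎

*Proof of Theorem 3.* Take $d=\lfloor(600\varepsilon)^{-p}\rfloor\ge\frac12(600\varepsilon)^{-p}$, and let $W$ be the vertex set of $\Gamma_d$. For $s\in W$, let $P_s$ be uniform on the $d$ points $(i,\kappa_i(s))$, each with label $1$. Every member of $H$ is at most $d^{-1/p}$ at these points, and $f_s$ attains this value. The excess risk of $f\in H$ under $P_s$ is therefore
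$$
\Delta_s(f)=d^{-1/p}-\frac1d\sum_{i=1}^df\big(i,\kappa_i(s)\big)\ge0 .
$$
Define the net outflow of $f$ at $s$ by
$$
\mathrm{div}_s(f)=\sum_{t\text{ adjacent to }s}\big(f(s,t)-f(t,s)\big).
$$
We claim that
$$
\mathrm{div}_s(f)\ge2-600\,d^{1/p}\,\Delta_s(f)\qquad\text{for all }f\in H. \tag{4}
$$
Both sides are affine functions of finitely many values of $f$, so it is enough to check the generators $\pm f_v$.

Suppose first that $f=f_v$, with $v\in W$ and $\mathrm{dist}(v,s)\le d$. By the girth bound, at least three neighbors of $s$ are farther from $v$ than $s$ is. Each of them contributes $1$ to the outflow, and the fourth neighbor contributes at least $-1$. Thus $\mathrm{div}_s(f)\ge2$, and (4) holds.

Every other generator has $\Delta_s(f)\ge d^{-1/p}/100$. For $f_v$ with $v\in W$ and $\mathrm{dist}(v,s)>d$, this follows from Lemma 5(b). The remaining generators are nonpositive on the support of $P_s$. Every generator has $\mathrm{div}_s(f)\ge-4$, so (4) holds in these cases too.

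Now let $u_s=\mathbb Eh_S$ for $S\sim P_s^n$. The algorithm is proper and $600d^{1/p}\varepsilon\le1$, so taking expectations in (4) gives $\mathrm{div}_s(u_s)\ge1$.

By Lemma 5(a), samples from $P_s$ and $P_t$ for adjacent $s,t$ can be coupled to differ in $n/d$ positions on average. By (1), $\|u_s-u_t\|_\infty\le\alpha n/d$. Summing over the vertices and collecting the two terms that belong to each arc, we obtain
$$
|W|\le\sum_{s\in W}\mathrm{div}_s(u_s)=\sum_{\text{arcs }(s,t)}\big(u_s(s,t)-u_t(s,t)\big)\le4|W|\,\frac{\alpha n}{d}.
$$
Hence $\alpha n\ge d/4$. Together with Lemma 6, this proves the theorem. ∎

## 4 Applications

Theorem 2 controls every test point and every pair of neighboring samples. We give two applications in which this worst-case form of stability is used.

### 4.1 Targeted Data Poisoning

In targeted poisoning, an adversary sees the sample and the test example, and then replaces up to $K$ training examples. The adversary does not see the randomness of the learner. The *poisoned excess risk* is
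$$
\sup_P\Big(\mathbb E_{S,(X,Y)}\ \sup_{S'}\ \mathbb E\,\ell\big(h_{S'}(X),Y\big)-\inf_{h\in H}R(h)\Big),
$$
where $S'$ ranges over the samples that differ from $S$ in at most $K$ positions.

Hanneke et al. (2022) studied this model for realizable binary classification. For agnostic classification with VC dimension $d$, Chornomaz et al. (2025) showed that the optimal rate is $\tilde\Theta(\sqrt{dK/n})$. The following result extends this rate to all real-valued classes.

**Theorem 4.** *Let $1\le K\le n$ and $m=\lceil n/K\rceil$. For every $1$-Lipschitz loss, some algorithm has poisoned excess risk at most $C\,\mathfrak R_m\log^2(2m)$. For the absolute loss, every algorithm has poisoned excess risk at least $\mathfrak R_m/6-2^{-K}$.*

By Lemma 1, the lower bound is at least $\mathfrak R_m/12$ whenever $K\ge\log_2(36\sqrt n)$.

*Proof.* The algorithm of Theorem 2 has poisoned excess risk at most $\varepsilon+K\alpha$. Since $Km/n\le2$, the upper bound follows.

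For the lower bound, use the distributions $P_\sigma$ from the proof of Theorem 1, with $M=6m$ points. Suppose that the test example has index $i$. More than $K$ training examples have index $i$ with probability at most
$$
\binom nKM^{-K}\le\Big(\frac{en}{KM}\Big)^K\le2^{-K}.
$$
Outside this event, the adversary replaces all training examples with index $i$ by one fixed example. The resulting sample is independent of $\sigma_i$. The expected correlation between the prediction and the test label is therefore at most $2^{-K}$. Hence the poisoned excess risk is at least $\mathfrak R_M-2^{-K}$. Finally, $\mathfrak R_M\ge\mathfrak R_m/6$ by Lemma 1. ∎

### 4.2 Private Prediction

An algorithm has *$\tau$-private predictions* (Dwork & Feldman, 2018) if, for each $x$, replacing one training example changes the probability of any set of answers at $x$ by a factor of at most $e^\tau$. For binary classes, Dagan & Feldman (2020) showed that $\tilde O(d/(\varepsilon^2\tau))$ examples suffice for excess risk $\varepsilon$. We obtain the corresponding guarantee for every real-valued class.

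**Corollary 1.** *Let the loss be convex and $1$-Lipschitz, let $1/n\le\tau\le1$, and put $m=\lceil\tau n\rceil$. There is an algorithm with $\tau$-private predictions and excess risk at most $C\,\mathfrak R_m\log^2(2m)$.*

*Proof.* Use the deterministic algorithm of Theorem 2. Add Laplace noise of scale $\alpha/\tau$ to $h_S(x)$, and project the result onto $[-1,1]$. Since $|h_S(x)-h_{S'}(x)|\le\alpha$ for neighbors, the two densities before projection are within a factor $e^\tau$ of each other. The noise increases the risk by at most $\alpha/\tau$. Because $m/n\le2\tau$, this is at most $C\,\mathfrak R_m\log^2(2m)$. ∎

## 5 Conclusion

We have shown that the Rademacher complexity of a class determines the best trade-off between uniform stability and excess risk, up to logarithmic factors. Every class can be learned at nearly its rate of uniform convergence by an algorithm that is argument stable at the same rate. Proper algorithms behave differently: on some convex classes, none of them improves on subsampling.

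Several questions remain. The bounds of Theorems 1 and 2 differ by a factor of order $\log^2(2m)$, and we do not know whether any logarithm is necessary. Our algorithm enumerates covers and is not computationally efficient. Our lower bounds concern the absolute loss, and strongly convex losses may allow a better trade-off. Finally, we have no complexity measure that gives the trade-off for proper algorithms class by class. Hilbert balls and the class of Theorem 3 with $p=2$ show that the order of the Rademacher complexity does not determine it.
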